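\documentclass{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\PO}{\mathbf{P}^0}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}

\title{Poisson-driven resetting neuron with optimal delayed {\it Cl}-type feedback has root-exponentially small low-frequency noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A class of resetting neuron models with Poisson input and finite mean interspike interval is considered. The neuron receives delayed fast {\it Cl}-type inhibition, timed by an arbitrary rule from its past output. For every delay and every firing rate below the feedback-free one, it is proven that the least possible output noise power in the band $[-B,B]$ is $\exp(-\Theta(B^{-1/2}))$ as $B\to0$. No non-anticipating mechanism that fires only at input moments can improve the exponent $1/2$. If the interspike intervals form a Markov chain of finite order, the noise power is not even $O(B^{2+\delta})$ for any $\delta>0$.
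\end{abstract}

\section{Introduction}

Two questions are asked about memory in a spike train. The first is whether a given mechanism produces it. For delayed feedback this has been answered rigorously. Vidybida \cite{V}, extending \cite{KV,Vexc}, proved that a Poisson-driven neuron with a delayed fast {\it Cl}-type inhibitory line has interspike intervals (ISIs) which form no Markov chain of finite order. The second question is what the memory can achieve. The usual answer is noise shaping: dependence between ISIs removes noise from low frequencies, where slow signals are carried \cite{Ratnam,Chacron,Farkhooi}.

Here we find how far noise shaping can go for the neurons and the type of inhibition introduced in \cite{V}. We also show that it cannot go that far unless the Markov property is lost.

\subsection{Biological inspiration}

Fast-spiking interneurons inhibit themselves through GABA$_a$ autapses, and this makes their firing more precise \cite{Bacci}. Following \cite{V}, we idealize the resulting $Cl^-$ current as an instantaneous return to rest.

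Noise shaping by inhibition has been studied for particular circuits \cite{Mar,Spiridon}, including circuits with delays \cite{Avila,Kadmon}. A solvable neuron whose spectrum vanishes at zero frequency is given in \cite{Chacron}, and shaping of higher than first order was obtained numerically in \cite{Mayr}. We know of no earlier result on the best decay of the spectrum over all feedback rules. Bounds valid for all feedbacks are known for another quantity, the variance of molecule numbers in a cell \cite{Lestas}.

Neighbouring problems suggest that the noise in a band of width $B$ might be made as small as $e^{-c/B}$. One-bit sigma-delta modulators reach this accuracy \cite{Gunturk,DGK}, but they can emit a pulse at every tick of a clock. Causal linear filtering of white noise can produce a spectrum $\exp(-|\omega|^{-\beta})$ for every $\beta<1$. A point process which is not tied to an input can even have a gap in its spectrum, see \cite{GL,Bjorklund}. Fluctuations can also be reduced by selecting points from a random sample, offline \cite{KLY} or online \cite{Dwivedi}.

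A neuron, however, has to wait for its input, and it cannot emit negative spikes. We prove that these two restrictions change the answer to $e^{-c/\sqrt B}$. The lower bound holds for every non-anticipating mechanism that fires only at the moments of a Poisson input. The upper bound is attained by delayed {\it Cl}-type inhibition, for each neuron of \cite{V} with finite mean ISI and each rate below the feedback-free one. If the ISIs have an exponential moment then, in a narrower range of rates, it is enough to put a gate at the entrance of the line of \cite{V}.

\section{Definitions and assumptions}

\subsection{Neuron without feedback}

We use the class of models of \cite{V}.
\begin{itemize}
\item Cond0: The neuron is deterministic. Once it is at rest, its later spikes are a fixed causal, time-homogeneous function of its later input.
\item Cond1: The input $\Pi$ is a Poisson stream of excitatory impulses with intensity $\lambda$.
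\item Cond2: Spikes occur only at moments of input impulses.
\item Cond3: Each spike returns the neuron to rest.
\item Cond4: The ISIs have a bounded continuous density $p^0$, with $p^0(0)=0$ and $p^0(t)>0$ for $t>0$.
\end{itemize}
In addition, we assume that the mean ISI $\mu=\int_0^\infty tp^0(t)\,dt$ is finite. The neuron is switched on at time $0$, at rest. Put
\begin{equation}\label{gamma}
\PO(t)=\int_t^\infty p^0(s)\,ds,\qquad
\gamma=\sup_{t>0}\frac1t\ln\frac1{\PO(t)} .
\end{equation}
By Cond2 and Cond4, $e^{-\lambda t}\le\PO(t)<1$ for $t>0$. Hence $0<\gamma\le\lambda$.

\subsection{Feedback line action}

A {\it Cl-type feedback with delay} $\Delta>0$ is any rule that delivers inhibitory impulses, finitely many in finite time, and has the following properties.
\begin{itemize}
\item Prop1: The impulses delivered up to time $t+\Delta$ are determined by the spikes fired up to time $t$ and by a random seed independent of the input. The rule may use a clock. It is {\it deterministic} if it uses no seed.
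\item Prop2: An inhibitory impulse returns the neuron to rest and has no other effect.
\end{itemize}

The line of \cite{V} is an example. It holds one impulse at most, and a spike which finds it empty enters it and inhibits the neuron $\Delta$ time units later. In a {\it gated line}, a spike which finds the line empty is admitted or refused according to the spike train so far. Let $m(\Delta)$ be the mean number of spikes in $(0,\Delta]$ without feedback. If the gate is always shut, the firing rate is $1/\mu$. If it is always open, the rate is
\begin{equation}\label{rD}
r_\Delta=\frac{1+m(\Delta)}{\Delta+\mu},
\end{equation}
see Sec.~\ref{gate}. Cond4 gives $m(\Delta)=o(\Delta)$, so $r_\Delta<1/\mu$ at least for all small $\Delta$.

More generally, a {\it causal device} is any point process $N$ whose points are among those of $\Pi$ and such that, for each $t$, the input after $t$ is independent of the joint history of $\Pi$ and $N$ up to $t$. This allows partial resets, slow inhibition, adaptation and networks, as long as Cond1 and Cond2 hold.

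\subsection{Stationary regime and noise power}

Observe the pair $(\Pi,N)$ from an independent time uniformly distributed on $[0,T]$. Any limit in law along a sequence $T\to\infty$ is called a {\it stationary regime}. Since $N\le\Pi$, such limits exist. They are stationary and are again causal devices. We do not need their uniqueness. For piecewise continuous $f\in L^1\cap L^2$, the first two moments of $\int f\,dN$ pass to the limit, because this variable is dominated by $\int|f|\,d\Pi$, whose law does not depend on $T$.

A stationary regime has a firing rate $r$ and a power spectrum $\sigma$, the measure defined by
\begin{equation}\label{spec}
\Var\int f\,dN=\int|\hat f(\omega)|^2\sigma(d\omega),\qquad
\hat f(\omega)=\int f(t)e^{-i\omega t}dt,
\end{equation}
see \cite{DVJ}. By the same domination, (\ref{spec}) extends to all $f\in L^1\cap L^2$. The {\it noise power} in the band $[-B,B]$ is
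\[
W(B)=\sigma([-B,B]).
\]
It is the variance of the spike train after an ideal low-pass filter. A Poisson train has $W(B)=rB/\pi$.

\section{Results}

Let $j=2.4048\ldots$ be the first positive zero of the Bessel function $J_0$.

\begin{theorem}\label{T1}
Fix $r>0$.

(a) Let a neuron satisfy Cond0--Cond4 with $\mu<\infty$. For every Cl-type feedback, every stationary regime with rate $r$ satisfies
\begin{equation}\label{floor}
W(B)\ge\exp\left(-\bigl(2j\sqrt\pi+o(1)\bigr)\sqrt{\gamma/B}\right),\qquad B\to0 .
\end{equation}
The term $o(1)$ is uniform over all feedbacks, delays and regimes.

(b) The same bound, with $\lambda$ in place of $\gamma$, holds uniformly over the stationary regimes with rate $r$ of all causal devices.
\end{theorem}

\begin{theorem}\label{T2}
Let a neuron satisfy Cond0--Cond4 with $\mu<\infty$, and let $\Delta>0$.

(a) For each $r\in(0,1/\mu)$ there are $c>0$ and a deterministic Cl-type feedback with delay $\Delta$, all of whose stationary regimes have rate $r$ and satisfy
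\begin{equation}\label{ceiling}
W(B)\le\exp\left(-c\sqrt{\gamma/B}\right)\quad\text{for all sufficiently small }B .
\end{equation}
If $r$ is below a threshold depending only on $p^0$, then $c$ can be taken to be an absolute constant.

(b) If $p^0$ has a finite exponential moment and $r$ lies strictly between $r_\Delta$ and $1/\mu$, then rate $r$ and (\ref{ceiling}), with some $c>0$, are attained by a deterministic gated line.
\end{theorem}

Thus at low firing rates the optimal value of $\ln(1/W(B))$ is, for small $B$, within absolute constant factors of $\sqrt{\gamma/B}$, whatever the delay. A single feedback serves all small $B$.

\begin{theorem}\label{T3}
Suppose that a stationary regime of a causal device has positive rate and that $W(B)=O(B^{2+\delta})$ as $B\to0$ for some $\delta>0$. Then its stationary sequence of ISIs is not a Markov chain of any finite order.
\end{theorem}

\subsection{Proof outline}

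Whatever the feedback does, the neuron stays silent for a time $L$ with probability at least about $e^{-\gamma L}$. The missing spikes can be compensated only afterwards, and the compensating firing rate cannot be negative. This leaves a residue of size at least $\exp(-C/(BL))$ in the band. The product of the two factors is largest for $L$ of order $(\gamma B)^{-1/2}$. We make this precise with a band-limited test function which is nonpositive beyond $L$ and yet has a positive integral over the future (Secs.~\ref{test}, \ref{lower}).

For Theorem~\ref{T2}, the inhibition makes the spike count follow a commanded rate. The command is obtained by filtering the tracking error, as in sigma-delta modulation \cite{Gunturk}. In our setting the error is unbounded, so a fixed filter would sometimes demand rates which the neuron cannot produce. We therefore use a family of filters and switch to a slower one when the error is large (Secs.~\ref{filters}, \ref{command}). This is a form of gain scheduling, an idea from the control of saturating systems \cite{Megretski}. The tracking is done in Secs.~\ref{blocks} and \ref{gate}. Theorem~\ref{T3} is proven in Sec.~\ref{markov}.

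Below, $C$ and $c$ denote positive constants which may change from line to line and never depend on $B$.

\subsection{The proof}

\subsubsection{Structure of the test function}\label{test}

\begin{lemma}\label{L1}
Fix $\ell>j^2/4$. For every sufficiently large $\eta$ there is a real continuous function $U\in L^1\cap L^2$ such that $\hat U$ vanishes outside $[-1/\eta,1/\eta]$, $U\le0$ on $[\ell,\infty)$, and
\begin{equation}\label{U}
\int_0^\infty U\ge c,\qquad \int_0^\infty|U|\le C,\qquad
\int_{-\infty}^\infty|U|\le C\eta\, e^{2\pi\eta}.
\end{equation}
Here $c$ and $C$ depend only on $\ell$.
\end{lemma}

The function $U$ is a band-limited deformation, by means of a Coulomb wave function, of the Bessel extremal function in Logan's problem \cite{Logan,GIT}. Band-limited test functions were used to bound the holes of processes with a spectral gap in \cite{GL}.

\medskip\noindent{\it Proof.} Put
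\begin{equation}\label{Q}
Q(x)=\frac{\cosh\pi\eta}{\pi}\int_{-\infty}^\infty
\exp\left(\frac{ix\tanh u}{2\eta}+2i\eta u\right)\frac{du}{\cosh u}.
\end{equation}
This function is entire, of exponential type at most $1/(2\eta)$, and real on the real axis. Also $Q(0)=1$. It satisfies
\begin{equation}\label{ode}
xQ''+Q'+\left(1+\frac{x}{4\eta^2}\right)Q=0,
\end{equation}
because the operator in (\ref{ode}) turns the integrand in (\ref{Q}) into its own $u$-derivative divided by $2i\eta$. We need three facts about $Q$.

First, the substitution $s=\tanh u$ represents $\pi Q(2\eta x)/\cosh\pi\eta$ as the Fourier transform of a function on $(-1,1)$ of modulus $(1-s^2)^{-1/2}$. That function is in $L^{3/2}$, so the Hausdorff--Young inequality gives
\begin{equation}\label{Q3}
\|Q\|_3\le C\eta^{1/3}e^{\pi\eta}.
\end{equation}

Second, by (\ref{ode}) the Taylor coefficients of $Q$ obey
\[
(n+1)^2q_{n+1}=-q_n-q_{n-1}/(4\eta^2),\qquad q_{-1}=0,\quad q_0=1 .
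\]
By induction $|q_n|\le1/n!$ for $\eta\ge1$. Hence $Q(x)\to J_0(2\sqrt x)$ as $\eta\to\infty$, locally uniformly in the complex plane. The limit has a simple zero at $x_\infty=j^2/4$, so $Q$ has a real zero $x_\eta\to x_\infty$.

Third, $V(y)=\sqrt y\,Q(y^2/4)$ solves
\[
V''+\left(\rho+\frac1{4y^2}\right)V=0,\qquad \rho(y)=1+\frac{y^2}{16\eta^2}.
\]
Since $\rho\ge1$ and $\rho'\ge0$, the energy $\mathcal E=V^2+V'^2/\rho$ satisfies $\mathcal E'\le\mathcal E/(4y^2)$. So $\mathcal E$ is bounded on $[1,\infty)$ uniformly in large $\eta$, and
\begin{equation}\label{Qdecay}
|Q(x)|\le C(1+x)^{-1/4},\qquad x\ge0 .
\end{equation}

Now define
\[
U(x)=(\ell-x)\left(\frac{Q(x)}{x-x_\eta}\right)^2 .
\]
It is entire, of type at most $1/\eta$, and nonpositive on $[\ell,\infty)$. It is uniformly bounded for $|x-x_\eta|\le1$, and $|U|\le CQ^2/(1+|x|)$ on the rest of the real axis. H\"older's inequality with (\ref{Q3}) gives the third bound in (\ref{U}), and (\ref{Qdecay}) gives the second. The Paley--Wiener theorem gives the support of $\hat U$, and hence also $U\in L^2$.

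By (\ref{Qdecay}) and dominated convergence,
\[
\lim_{\eta\to\infty}\int_0^\infty U
=(\ell-x_\infty)\int_0^\infty\frac{J_0(2\sqrt x)^2}{(x-x_\infty)^2}\,dx
-2\int_0^\infty\frac{yJ_0(y)^2}{y^2-j^2}\,dy .
\]
The last integral is zero. To see this, take the classical formula \cite[6.535]{GR}
\[
\int_0^\infty\frac{yJ_0(y)^2}{y^2+z^2}\,dy=I_0(z)K_0(z),\qquad \re z>0,
\]
put $z^2=-j^2+i\epsilon$, let $\epsilon\downarrow0$, and use $I_0(ij)=J_0(j)=0$. The limit of $\int_0^\infty U$ is therefore positive. $\Box$

\subsubsection{The effect of a long silence cannot be eliminated}\label{lower}

We prove Theorem~\ref{T1}. With $U$ from Lemma~\ref{L1}, put
\[
f(t)=U(\eta Bt),\qquad L=\frac{\ell}{\eta B},\qquad Y=\int f\,dN .
\]
Then $\hat f$ vanishes outside $[-B,B]$. By (\ref{spec}) and (\ref{U}), in a stationary regime
\begin{equation}\label{varup}
\sqrt{\Var Y}\le\|f\|_1\sqrt{W(B)}\le\frac{C\eta\, e^{2\pi\eta}}{\eta B}\sqrt{W(B)} .
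\end{equation}

We bound $\Var Y$ from below before passing to the limit $T\to\infty$. Take the uniformly chosen observation time as the origin. Let $\mathcal H$ be generated by that time, the spikes up to it and, in case (a), the seed. Write $Y=Y^-+Y^+$, where $Y^+=\int_{(0,\infty)}f\,dN$. If $\E(\zeta\mid\mathcal H)=1$, then $\zeta$ is uncorrelated with $Y^-$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\sqrt{\E\zeta^2}\,\sqrt{\Var Y}\ge\E Y^+-\E\zeta Y^+ .
\end{equation}
On the event $\mathcal S$ that there is no spike in $(0,L]$, we have $Y^+\le0$.

In case (b), let $\zeta=e^{\lambda L}$ if there is no input in $(0,L]$, and $\zeta=0$ otherwise. Then $\E(\zeta\mid\mathcal H)=1$, $\E\zeta^2=e^{\lambda L}$ and $\E\zeta Y^+\le0$. In the stationary limit, (\ref{CS}) and (\ref{U}) give
\begin{equation}\label{varlow}
\sqrt{\Var Y}\ge e^{-\lambda L/2}\,r\int_0^\infty f\ge\frac{c}{\eta B}\,e^{-\lambda L/2}.
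\end{equation}

In case (a), spikes and inhibitory impulses cut time into episodes, each of which starts at rest. Let $a$ be the age of the current episode at the origin. The impulses which would be delivered if no further spike occurred are known from $\mathcal H$. They cut $(0,L]$ into pieces of lengths $t_1,\dots,t_k$. By (\ref{gamma}),
\[
q:=\Pb(\mathcal S\mid\mathcal H)
=\frac{\PO(a+t_1)}{\PO(a)}\prod_{i=2}^k\PO(t_i)\ge e^{-\gamma(a+L)} .
\]
Large ages are rare for every feedback. Indeed, at most $T$ episodes reach age $1$ during $[0,T]$, and each of them goes on to age $s\ge1$ with conditional probability at most $\PO(s)/\PO(1)$. So for $A\ge1$,
\[
\Pb(a>A)\le\epsilon(A):=\frac1{\PO(1)}\int_A^\infty\PO(s)\,ds,
\]
and $\epsilon(A)\to0$ as $A\to\infty$ because $\mu<\infty$.

Let $\zeta=\mathbf 1_{\mathcal S}/q$ if $a\le A$, and $\zeta=1$ otherwise. Then $\E(\zeta\mid\mathcal H)=1$ and $\E\zeta^2\le e^{\gamma(A+L)}$. Since the future input is independent of $\mathcal H$,
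\[
\E\zeta Y^+\le\E\left(\mathbf 1_{a>A}\int_0^\infty|f|\,d\Pi\right)
\le\epsilon(A)\,\lambda\int_0^\infty|f| .
\]
By (\ref{U}), we can fix $A$, independently of $\eta$, $B$ and the feedback, so that the right-hand side is at most $\frac r2\int_0^\infty f$. Then (\ref{CS}) gives $\sqrt{\Var Y}\ge c\,e^{-\gamma L/2}/(\eta B)$ in the stationary limit.

Together with (\ref{varup}), this yields
\[
W(B)\ge c\,\eta^{-2}\exp\left(-4\pi\eta-\frac{\gamma\ell}{\eta B}\right).
\]
For $\eta=\sqrt{\gamma\ell/(4\pi B)}$ the exponent equals $-4\sqrt{\pi\gamma\ell/B}$. Since $\ell>j^2/4$ is arbitrary, (\ref{floor}) follows. Case (b) follows in the same way from (\ref{varlow}). $\Box$

\subsubsection{Structure of the filters}\label{filters}

For $0<\varepsilon\le1$ and $\re z\ge0$, $z\ne0$, define with principal branches
\[
\psi_\varepsilon(z)=\frac1{\sqrt z\,\sqrt{z+\varepsilon}},\qquad
G_\varepsilon(z)=\frac{z^4}{(1+z)^3}\,e^{-\psi_\varepsilon(z)},
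\]
and put $G_\varepsilon(0)=0$.

\begin{lemma}\label{L2}
There are an absolute constant $C_0$ and real continuous functions $\kappa_\varepsilon$ on $[0,\infty)$ such that
\begin{equation}\label{kernel}
G_\varepsilon(z)=z-4+\int_0^\infty\kappa_\varepsilon(t)e^{-zt}dt,\qquad
|\kappa_\varepsilon(t)|\le\frac{C_0}{(1+t)^2}.
\end{equation}
Moreover, for real $y\ne0$,
\begin{equation}\label{flat}
\frac{|G_\varepsilon(iy)|}{|y|}+|G_\varepsilon'(iy)|\le
\begin{cases}
C_0\exp\bigl(-\tfrac14(\varepsilon|y|)^{-1/2}\bigr),&|y|\le\varepsilon,\\
C_0,&|y|>\varepsilon .
\end{cases}
\end{equation}
\end{lemma}

\noindent{\it Proof.} We omit the index $\varepsilon$, since all estimates are uniform in it. In the right half-plane $|z+\varepsilon|\ge|z|$, and
\[
\re\psi\ge0,\qquad|\psi'|\le|z|^{-2},\qquad|\psi''|\le2|z|^{-3}.
\]
Thanks to the factor $z^4$, the functions $G$, $G'$, $G''$ are bounded for $|z|\le2$. Throughout the half-plane, $|G/z|+|G'|\le Ce^{-\re\psi}$. If $0<|y|\le\varepsilon$, then $|\arg\psi(iy)|\le3\pi/8$ and $|\psi(iy)|\ge2^{-1/4}(\varepsilon|y|)^{-1/2}$. As $2^{-1/4}\cos(3\pi/8)>1/4$, this proves (\ref{flat}).

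For $|z|\ge2$ there is a convergent Laurent expansion $G=z-4+d/z+\cdots$ with bounded real $d$. Therefore
\[
F(z)=G(z)-z+4-\frac{d}{1+z}
\]
and its first two derivatives are $O((1+|z|)^{-2})$ for $\re z>0$. Invert the Laplace transform of $F$ along the line $\re z=s>0$. The result is real and continuous, does not depend on $s$, and vanishes for $t<0$. Two integrations by parts bound it by $Ce^{st}(1+t)^{-2}$ for $t\ge0$. Letting $s\downarrow0$ and adding $de^{-t}$, we obtain (\ref{kernel}). $\Box$

\subsubsection{Form of the command}\label{command}

Let $0<b<r$ and $\theta>0$. A {\it command} is a rule which assigns to a spike train a measurable function $x$ with $|x|\le b$, in such a way that $x(t)$ depends only on the spikes up to $t$. Its {\it tracking error} is
\begin{equation}\label{v}
v(t)=N(0,t]-\int_0^t\bigl(r+x(s)\bigr)ds .
\end{equation}
We say that a class of feedbacks {\it tracks with parameters} $(r,b,\theta)$ if, for each command, it contains a feedback under which
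\begin{equation}\label{track}
\Pb(|v(t)|>u)\le Ce^{-\theta u}\qquad\text{for all }t,u\ge0 .
\end{equation}

\begin{lemma}\label{L3}
There is an absolute constant $c_0>0$ with the following property. Every class which tracks with parameters $(r,b,\theta)$ contains a feedback whose stationary regimes all have rate $r$ and satisfy $W(B)\le\exp(-c_0\sqrt{\theta b/B})$ for all sufficiently small $B$.
\end{lemma}

\noindent{\it Proof.} Choose the unit of time so that $b=1$. Fix an absolute constant $R\ge1$ with
\begin{equation}\label{R}
\frac4R+C_0\left(\frac2{R^2}+\frac3{\sqrt R}\right)\le1 .
\end{equation}
For integers $n\ge1/\theta$ put $\varepsilon_n=1/(\theta n)$ and
\[
k_n(t)=\frac{\mathbf 1_{t\ge0}}{(Rn)^2}\,\kappa_{\varepsilon_n}\!\left(\frac t{Rn}\right),\qquad
g_n=\delta_0'-\frac4{Rn}\,\delta_0+k_n ,
\]
where $\delta_0$ is the Dirac function. By Lemma~\ref{L2},
\begin{equation}\label{gn}
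|k_n(t)|\le\frac{C_0}{(Rn+t)^2}\quad(t\ge0),\qquad
\hat g_n(\omega)=\frac{G_{\varepsilon_n}(iRn\omega)}{Rn}.
\end{equation}

{\it Step 1: definition of the command.} Put
\begin{align*}
M(s)&=|v(\lfloor s\rfloor)|+N(\lfloor s\rfloor,s]+r+1+1/\theta,\\
S(s)^2&=\sup_{0\le s'\le s}\bigl(M(s')^2-(s-s')\bigr),\qquad n(s)=\lceil S(s)\rceil .
\end{align*}
Thus the scale $S>0$ rises at once when the error grows, and then decays slowly. Let $x(t)$ be the value of
\begin{equation}\label{x}
-\frac{4v(t)}{Rn(t)}+\int_0^tk_{n(s)}(t-s)\,v(s)\,ds
\end{equation}
truncated to $[-1,1]$. On each interval $[i,i+1)$ the function $n(\cdot)$ is fixed by the spikes and by $v(0),\dots,v(i)$. On that interval (\ref{v}) and (\ref{x}) form a Volterra equation for $v$ with Lipschitz right-hand side. It has a unique solution, which depends causally on the spikes. So $x$ is a command.

{\it Step 2: the truncation never acts.} Since $|x|\le1$, we have $|v|\le M\le S\le n$. Fix $t$ and write $w(u)=S(t-u)$. Then $w\ge1$ and
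\begin{equation}\label{slow}
w(u)^2\le w(u')^2+u-u',\qquad 0\le u'\le u\le t .
\end{equation}
By (\ref{gn}), the modulus of (\ref{x}) is at most
\begin{equation}\label{xbound}
\frac4R+C_0\int_0^t\frac{w(u)\,du}{(Rw(u)+u)^2}.
\end{equation}
Let $u_0$ be the infimum of those $u\in[0,t]$ for which $w(u)\le u$, and let $u_0=t$ if there are none.

For $u<u_0$, applying (\ref{slow}) to $u$ and to points just below $u_0$ gives $w(u)^2\ge u_0^2-u_0$. Together with $w\ge1$, this implies $w(u)\ge u_0/2$. The integrand is at most $1/(R^2w)$, so the integral over $[0,u_0]$ is at most $2/R^2$.

If $u_0<t$, then $u_0\ge1$, and (\ref{slow}) gives $w(u)\le u_0+\sqrt u$ for $u>u_0$. The integrand is bounded both by $1/(4Ru)$ and by $w/u^2$, hence by their geometric mean. The rest of the integral is thus at most
\[
\frac1{2\sqrt R}\int_{u_0}^\infty\frac{u_0^{1/2}+u^{1/4}}{u^{3/2}}\,du\le\frac3{\sqrt R}.
\]
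By (\ref{R}), the quantity (\ref{xbound}) is at most $1$. So $x(t)$ equals (\ref{x}) for every spike train.

{\it Step 3: large scales are rare.} Take a feedback for which (\ref{track}) holds with this command. On $[i,i+1)$ we have $M\le|v(i)|+\Pi(i,i+1]+C$. The Poisson term is independent of $v(i)$ and has all exponential moments. Hence the supremum of $M$ on this interval exceeds $u$ with probability at most $Ce^{-\theta u}$. Summing over the unit intervals up to $s$, we get
\begin{equation}\label{tail}
\Pb(S(s)>u)\le C\sum_{k\ge0}e^{-\theta\sqrt{u^2+k}}\le Ce^{-\theta u/2},
\end{equation}
uniformly in $s$.

{\it Step 4: the noise power.} Fix a smooth even real function $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $B\le1$ define $\varphi$ by $\hat\varphi(\omega)=\chi(\omega/B)$. By (\ref{v}), $N(ds)-r\,ds=dv(s)+x(s)\,ds$. Substitute (\ref{x}), integrate the term $dv$ by parts, and apply Fubini's theorem, which is justified by Step 2. This gives the exact identity
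\begin{equation}\label{identity}
Z(t):=\int_0^\infty\varphi(t-s)\bigl(N(ds)-r\,ds\bigr)
=\int_0^\infty v(s)\,(\varphi*g_{n(s)})(t-s)\,ds .
\end{equation}
Split the last integral according to the value of $n(s)$. Minkowski's inequality, the bound $|v(s)|\le n(s)$ and (\ref{tail}) yield
\begin{equation}\label{mink}
\sqrt{\E Z(t)^2}\le C\sum_{n\ge1/\theta}n\,e^{-\theta n/4}\,\|\varphi*g_n\|_1 .
\end{equation}

Put $\Lambda=\sqrt{\theta/(2RB)}$. If $\theta n\le\Lambda$ and $|\omega|\le2B$, then $y=Rn\omega$ satisfies $|y|\le\varepsilon_n$ and $\varepsilon_n|y|\le\Lambda^{-2}$. By (\ref{flat}) and (\ref{gn}), we then have
\[
|\hat g_n(\omega)|/|\omega|+|\hat g_n'(\omega)|\le C_0e^{-\Lambda/4}.
\]
For all other $n$ the same expression is at most $C_0$. Now apply the inequality $\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)$ to $h=\varphi*g_n$. The factor $1/B$ from differentiating $\hat\varphi$ is offset by $|\omega|\le2B$. We get $\|\varphi*g_n\|_1\le Ce^{-\Lambda/4}$ if $\theta n\le\Lambda$, and $\|\varphi*g_n\|_1\le C$ otherwise. So the right-hand side of (\ref{mink}) is at most $Ce^{-\Lambda/5}$, uniformly in $t$.

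Average over $t$ and pass to a stationary regime, whose rate we denote by $r'$. Since $\int\varphi=1$,
\[
(r'-r)^2+\int|\hat\varphi|^2d\sigma\le Ce^{-2\Lambda/5}.
\]
Letting $B\to0$ shows that $r'=r$. Also $W(B)\le e^{-\Lambda/3}$ for small $B$. This is the claim, with $c_0=1/(3\sqrt{2R})$. $\Box$

\subsubsection{Tracking by trains of inhibitory impulses}\label{blocks}

We prove Theorem~\ref{T2}(a). Divide time into blocks $(iD,(i+1)D]$, $i\ge0$, with $D\ge\Delta$. In each block, deliver inhibitory impulses with a period $h$ that divides $D$, starting at the left end. Let $K_i(h)$ be the number of spikes which block $i$ would then contain. For fixed $h$ these variables are independent and identically distributed, and $K_i(h)$ is at most the number of input impulses in the block.

We need numbers $D$, $b\in(0,r)$, $\theta>0$ and two periods $h_+$, $h_-$ such that
\begin{equation}\label{modes}
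\E e^{\theta((r+b)D-K_0(h_+))}<1,\qquad
\E e^{\theta(K_0(h_-)-(r-b)D)}<1 .
\end{equation}
For the first inequality, take $b$ with $r+b<1/\mu$ and $h_+=D$. By the elementary renewal theorem, $\E K_0(D)>(r+b)D$ when $D$ is large. Then any small $\theta$ will do. The second inequality holds for any $D,b,\theta$ once $h_-$ is small. Indeed, by Cond4,
\[
\Pb(K_0(h)>0)\le\frac Dh\int_0^hp^0(t)\,dt\to0,\qquad h\to0,
\]
and domination by a Poisson variable gives $\E e^{\theta K_0(h)}\to1$.

For small $r$ a better choice is available. By (\ref{gamma}), there is $h_+$ with $\PO(h_+)\le e^{-\gamma h_+/2}$. Let $D\ge\Delta$ be a multiple of $h_+$, and put $b=r/2$, $\theta=\gamma/(6r)$. The first expectation in (\ref{modes}) is then at most
\[
\left(e^{\gamma h_+/4}\bigl(e^{-\gamma h_+/2}+e^{-\theta}\bigr)\right)^{D/h_+}.
\]
This is less than $1$ when $r$ is below a threshold depending only on $p^0$. With this choice $\theta b=\gamma/12$.

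Given a command, use the period $h_-$ in block $i\ge1$ if $v((i-1)D)>0$. Use $h_+$ otherwise, and in block $0$. Since $D\ge\Delta$, this is a deterministic feedback with delay $\Delta$.

Suppose that $v(nD)<-u$, where $u\ge0$. Let $k<n$ be the last index with $v(kD)\ge0$. Then the blocks $k+2,\dots,n-1$ all use $h_+$, and so
\[
u<2(r+b)D+\sum_{i=k+2}^{n-1}\bigl((r+b)D-K_i(h_+)\bigr).
\]
Similarly, if $v(nD)>u$, then for some $k<n$
\[
u<\Pi(kD,(k+2)D]+\sum_{i=k+2}^{n-1}\bigl(K_i(h_-)-(r-b)D\bigr).
\]
Apply the exponential Chebyshev inequality for each $k$. By (\ref{modes}), the sum over $k$ is a convergent geometric series. Hence $\Pb(|v(nD)|>u)\le Ce^{-\theta u}$ uniformly in $n$. Inside a block, $|v|$ grows by at most $2rD$ plus an independent Poisson variable, so (\ref{track}) holds.

Lemma~\ref{L3} now gives (\ref{ceiling}). For small $r$ it does so with the absolute constant $c=c_0/\sqrt{12}$. $\Box$

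\subsubsection{Tracking by the gated line}\label{gate}

We prove Theorem~\ref{T2}(b) by a drift argument of the type used in \cite{Hajek}. Let $s_0=0$, and let $s_1<s_2<\cdots$ be the spikes which find the line empty. Denote by $D$ the length of a cycle $(s_n,s_{n+1}]$ and by $K$ the number of spikes in it. Given the past, the law of $(D,K)$ depends only on the decision taken at $s_n$. If the gate is shut, then $K=1$ and $D$ has density $p^0$. If it is open, the neuron runs freely for the time $\Delta$, is reset, and ends the cycle with its next spike. Then $\E K=1+m(\Delta)$ and $\E D=\Delta+\mu$.

So $\E K/\E D$ equals $1/\mu$ or $r_\Delta$. Call the decision with the smaller ratio slow and the other one fast. Choose $b>0$ so that $r-2b$ and $r+2b$ lie between the two ratios. Both $K$ and $D$ have exponential moments. Hence for small $\alpha>0$ we have $\E e^{\alpha(K+3rD)}<\infty$ for both decisions, and
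\begin{equation}\label{drift}
\E_{\rm slow}\,e^{\alpha(K-(r-3b/2)D)}\le1,\qquad
\E_{\rm fast}\,e^{\alpha((r+3b/2)D-K)}\le1 .
\end{equation}

Given a command, take the slow decision at $s_n$, $n\ge1$, if $v(s_n)>0$, and the fast one otherwise. The line is empty during the first cycle. We have
\[
|v(s_{n+1})|\le
\begin{cases}
\max\{|v(s_n)|+K-(r-b)D,\ (r+b)D\},&v(s_n)>0,\\
\max\{|v(s_n)|+(r+b)D-K,\ K\},&v(s_n)\le0 .
\end{cases}
\]
Put $\beta=\alpha b/2$ and $V_n=\exp(\alpha|v(s_n)|+\beta s_n)$. By (\ref{drift}), the conditional mean of $V_{n+1}$ given the past at $s_n$ is at most $V_n+Ce^{\beta s_n}$. This also holds for $n=0$, because $v(0)=0$.

Fix $t$, and let $\nu$ be the first index with $s_\nu>t$. All $s_n$ with $n\ge1$ are input moments, so optional stopping and Fatou's lemma give
\[
\E V_\nu\le1+C\,\E\sum_{s_n\le t}e^{\beta s_n}
\le1+C\left(1+\lambda\int_0^te^{\beta s}ds\right)\le Ce^{\beta t}.
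\]
Thus $|v(s_\nu)|$ and $s_\nu-t$ have exponential tails, uniformly in $t$. Finally,
\[
|v(t)|\le|v(s_\nu)|+2r(s_\nu-t)+1+\Pi(t,t+\Delta] .
\]
So (\ref{track}) holds for some $\theta>0$, and Lemma~\ref{L3} applies. $\Box$

\subsubsection{Markov output of any order is excluded}\label{markov}

We prove Theorem~\ref{T3}. Formula (\ref{spec}) with $f(t)=e^{-t}\mathbf 1_{t>0}$ shows that $\int(1+\omega^2)^{-1}d\sigma<\infty$. The assumption on $W$ then gives $\sigma(\{0\})=0$ and $\int\omega^{-2}d\sigma<\infty$. By (\ref{spec}), the limit
\[
X(t)=\lim_{\epsilon\downarrow0}\int_{(-\infty,t]}e^{-\epsilon(t-s)}\bigl(N(ds)-r\,ds\bigr)
\]
exists in mean square. It is a centred stationary process with no spectral mass at zero, and it has a version for which
\begin{equation}\label{cob}
X(t)-X(s)=N(s,t]-r(t-s),\qquad s<t .
\end{equation}
This representation of bounded fluctuations is well known, see \cite{AGL}. By the ergodic theorem, the forward and backward time averages of $X$ are both zero. So, almost surely, for all $t$,
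\begin{equation}\label{two}
\begin{split}
X(t)&=\lim_{T\to\infty}\frac1T\int_0^T\bigl(N(t-s,t]-rs\bigr)ds\\
&=-\lim_{T\to\infty}\frac1T\int_0^T\bigl(N(t,t+s]-rs\bigr)ds .
\end{split}
\end{equation}
In particular, there are infinitely many spikes in both directions.

The stationary ISI sequence is the one seen under the Palm law. A shift-invariant event is almost sure under that law if and only if it is almost sure in the stationary regime \cite{DVJ}. So the two limits in (\ref{two}) agree under the Palm law as well. When $t$ is a spike, the first limit is a function of the earlier ISIs, and the second is a function of the later ones.

Suppose that the ISIs form a Markov chain of order $n$. We may assume $n\ge1$. Given the last $n$ ISIs, the two limits are independent and equal, hence constant. So there is a Borel function $\Gamma$ such that, at every spike, $X$ equals $\Gamma$ of the last $n$ ISIs. This event is shift-invariant, and therefore it is almost sure in the stationary regime. By (\ref{cob}), the first spikes $t_1<\dots<t_{n+1}$ after time $0$ satisfy
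\begin{equation}\label{null}
X(0)+n+1-rt_{n+1}=\Gamma(t_2-t_1,\dots,t_{n+1}-t_n).
\end{equation}

For a fixed value of $X(0)$, each line parallel to $(1,\dots,1)$ contains at most one solution of (\ref{null}). So the solutions form a Lebesgue null set in $\mathbb R^{n+1}$. The variable $X(0)$ is determined by the past output, and is therefore independent of the input after time $0$. Almost surely, no tuple of distinct Poisson points belongs to a given null set. But $t_1,\dots,t_{n+1}$ are input moments, a contradiction. $\Box$

\section{Discussion and Conclusions}

In \cite{V}, the loss of the Markov property appears as a consequence of delayed inhibition. Theorems~\ref{T2} and \ref{T3} give it a function. A Poisson-driven output of finite Markov order cannot reduce its noise power to $O(B^{2+\delta})$, while delayed inhibition can reduce it to $e^{-c/\sqrt B}$. Being non-Markov is not sufficient, however. Under the assumptions of Theorem~\ref{T2}(b), the line without a gate has independent cycles, so its count variance grows linearly and (\ref{cob}) fails.

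Theorem~\ref{T1} identifies what limits the gain: rare long silences, of duration of order $(\gamma B)^{-1/2}$. For small $B$ these are much longer than any fixed delay, which explains why the delay does not affect the order of the result. Part (b) is a constraint on any model obeying Cond1 and Cond2. At a positive firing rate, its spectral density cannot be $O(\exp(-|\omega|^{-\beta}))$ near zero with $\beta>1/2$, provided the spectrum has a density there.

The results have two limitations. The bounds are asymptotic in $B$, and their constants do not match. We have not shown that the optimal value of $\sqrt B\ln(1/W(B))$ has a limit, and we do not claim that $2j\sqrt\pi$ is best possible. Also, the feedbacks of Theorem~\ref{T2} compute without noise and use an exact clock and unlimited memory. They show what {\it Cl}-type inhibition permits, and are not proposed as a model of a real autapse.

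\appendix

\section{Appendix}

We compute the quantities in the theorems for the binding neuron with threshold 2 and memory time $\tau$, which is the model of \cite{KV}. Starting from rest, it fires as soon as two input impulses arrive less than $\tau$ apart. An ISI consists of the wait for the first impulse, a geometric number of input intervals longer than $\tau$, and one shorter interval. With $w=\lambda+z$, this gives
\[
\int_0^\infty e^{-zt}p^0(t)\,dt=\frac{\lambda^2(1-e^{-w\tau})}{w\,(w-\lambda e^{-w\tau})},\qquad
\mu=\frac1\lambda\left(1+\frac1{1-e^{-\lambda\tau}}\right).
\]
Here $\PO(s+t)\le\PO(s)\PO(t)$. So the supremum in (\ref{gamma}) equals the limit as $t\to\infty$, and it can be read from the real pole of the transform:
\[
\gamma=\lambda-w_0,\qquad w_0e^{w_0\tau}=\lambda .
\]
If $\Delta\le\tau$, the neuron fires at every second input impulse during $(0,\Delta]$. Then $m(\Delta)=\E\lfloor\Pi(0,\Delta]/2\rfloor$, and (\ref{rD}) becomes
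\[
r_\Delta=\frac{2\lambda\Delta+3+e^{-2\lambda\Delta}}{4(\Delta+\mu)} .
\]
For $\lambda=0.3$ ms$^{-1}$, $\Delta=7$ ms and $\tau=10$ ms, one finds $\gamma\approx0.195$ ms$^{-1}$, $r_\Delta\approx130.3$ s$^{-1}$ and $1/\mu\approx146.2$ s$^{-1}$. At every rate strictly between the last two values, a gated line attains the optimal order $B^{-1/2}$ of $\ln(1/W(B))$.

\begin{thebibliography}{99}

\bibitem{V}
A.~K. Vidybida, Fast {\it Cl}-type inhibitory neuron with delayed feedback has non-Markov output statistics, arXiv:1508.04624.

\bibitem{KV}
K.~G. Kravchuk and A.~K. Vidybida, Firing statistics of inhibitory neuron with delayed feedback. II: Non-Markovian behavior, {\em BioSystems} {\bf 112} (2013) 233--248.

\bibitem{Vexc}
A.~K. Vidybida, Activity of excitatory neuron with delayed feedback stimulated with Poisson stream is non-Markov, {\em J. Stat. Phys.} {\bf 160} (2015) 1507--1518.

\bibitem{Ratnam}
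R.~Ratnam and M.~E. Nelson, Nonrenewal statistics of electrosensory afferent spike trains: implications for the detection of weak sensory signals, {\em J. Neurosci.} {\bf 20} (2000) 6672--6683.

\bibitem{Chacron}
M.~J. Chacron, B.~Lindner and A.~Longtin, Noise shaping by interval correlations increases information transfer, {\em Phys. Rev. Lett.} {\bf 92} (2004) 080601.

\bibitem{Farkhooi}
F.~Farkhooi, E.~Muller and M.~P. Nawrot, Adaptation reduces variability of the neuronal population code, {\em Phys. Rev. E} {\bf 83} (2011) 050905.

\bibitem{Bacci}
A.~Bacci and J.~R. Huguenard, Enhancement of spike-timing precision by autaptic transmission in neocortical inhibitory interneurons, {\em Neuron} {\bf 49} (2006) 119--130.

\bibitem{Mar}
D.~J. Mar, C.~C. Chow, W.~Gerstner, R.~W. Adams and J.~J. Collins, Noise shaping in populations of coupled model neurons, {\em Proc. Natl. Acad. Sci. USA} {\bf 96} (1999) 10450--10455.

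\bibitem{Spiridon}
M.~Spiridon and W.~Gerstner, Noise spectrum and signal transmission through a population of spiking neurons, {\em Network: Comput. Neural Syst.} {\bf 10} (1999) 257--272.

\bibitem{Avila}
O.~\'Avila \AA kerberg and M.~J. Chacron, Noise shaping in neural populations with global delayed feedback, {\em Math. Model. Nat. Phenom.} {\bf 5}(2) (2010) 100--124.

\bibitem{Kadmon}
J.~Kadmon, J.~Timcheck and S.~Ganguli, Predictive coding in balanced neural networks with noise, chaos and delays, arXiv:2006.14178.

\bibitem{Mayr}
C.~Mayr and R.~Sch\"uffny, Applying spiking neural nets to noise shaping, arXiv:1408.1938.

\bibitem{Lestas}
I.~Lestas, G.~Vinnicombe and J.~Paulsson, Fundamental limits on the suppression of molecular fluctuations, {\em Nature} {\bf 467} (2010) 174--178.

\bibitem{Gunturk}
C.~S. G\"unt\"urk, One-bit sigma-delta quantization with exponential accuracy, {\em Comm. Pure Appl. Math.} {\bf 56} (2003) 1608--1630.

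\bibitem{DGK}
P.~Deift, C.~S. G\"unt\"urk and F.~Krahmer, An optimal family of exponentially accurate one-bit sigma-delta quantization schemes, {\em Comm. Pure Appl. Math.} {\bf 64} (2011) 883--919.

\bibitem{GL}
S.~Ghosh and J.~L. Lebowitz, Generalized stealthy hyperuniform processes: maximal rigidity and the bounded holes conjecture, {\em Comm. Math. Phys.} {\bf 363} (2018) 97--110.

\bibitem{Bjorklund}
M.~Bj\"orklund, Stealthy point processes and lattice induction, arXiv:2607.25616.

\bibitem{KLY}
M.~A. Klatt, G.~Last and D.~Yogeshwaran, Hyperuniform and rigid stable matchings, {\em Random Structures Algorithms} {\bf 57} (2020) 439--473.

\bibitem{Dwivedi}
R.~Dwivedi, O.~N. Feldheim, O.~Gurel-Gurevich and A.~Ramdas, The power of online thinning in reducing discrepancy, {\em Probab. Theory Related Fields} {\bf 174} (2019) 103--131.

\bibitem{DVJ}
D.~J. Daley and D.~Vere-Jones, {\em An Introduction to the Theory of Point Processes}, 2nd ed., Vols. I, II (Springer, 2003, 2008), Chs. 8 and 13.

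\bibitem{Megretski}
A.~Megretski, $L_2$ BIBO output feedback stabilization with saturated control, {\em Proc. 13th IFAC World Congress} (San Francisco, 1996).

\bibitem{Logan}
B.~F. Logan, Extremal problems for positive-definite bandlimited functions. II. Eventually negative functions, {\em SIAM J. Math. Anal.} {\bf 14} (1983) 253--257.

\bibitem{GIT}
D.~Gorbachev, V.~Ivanov and S.~Tikhonov, Uncertainty principles for eventually constant sign bandlimited functions, {\em SIAM J. Math. Anal.} {\bf 52} (2020) 4751--4782.

\bibitem{GR}
I.~S. Gradshteyn and I.~M. Ryzhik, {\em Table of Integrals, Series, and Products}, 7th ed. (Academic Press, 2007).

\bibitem{Hajek}
B.~Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, {\em Adv. Appl. Probab.} {\bf 14} (1982) 502--525.

\bibitem{AGL}
M.~Aizenman, S.~Goldstein and J.~L. Lebowitz, Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems, {\em J. Stat. Phys.} {\bf 103} (2001) 601--618.

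\end{thebibliography}

\end{document}
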